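# Approximation Rate of the Transformer Architecture under Temporal Reordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Li argued that permuting the inputs of a sequential target does not change how well a Transformer approximates it, and that this distinguishes the Transformer from recurrent networks. We show that this invariance fails, and we measure the cost of reordering in the uniform norm. Our lower bounds allow arbitrary query–key dimension, positional encodings and feed-forward networks. For a target computed by one head of rank three with scalar values, exchanging two of the $\tau$ input tokens raises the best error of a single layer of width $m$ to $\frac12(1-m/\tau)+O(1/\tau)$. For every kernel mean and $m=o(\sqrt\tau)$, the error after reordering is governed by a Kolmogorov width, which gives a sharp Jackson-type rate. In contrast, nonlinear recurrent networks approximate the last output of every normalized finite-rank kernel mean, in every order, with a state of polylogarithmic dimension.

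## 1 Introduction

The Transformer compares tokens by their content, so it is natural to expect that it does not matter in which order they are presented. Jiang and Li [1] made this expectation part of their approximation theory. They proved a Jackson-type rate for a single layer in terms of the singular values of a temporal coupling kernel. Their Proposition 6.2 then states that the complexity measures in this rate are unchanged when the inputs are permuted and the outputs stay in place. Their Proposition 6.1 shows that the same operation removes a target from the approximation space of linear recurrent neural networks (RNNs).

We ask how much of this invariance is true. An attention layer forms its query from the token at the output position. After a permutation, the token that the target uses as its query may be elsewhere. Our contributions are as follows.

1. **Reordering can have the largest possible cost.** There is a rank-three target for which, after one transposition, a single layer can do essentially nothing better than copy as many tokens as its width allows (Theorem 4.1).
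2. **The cost is a Kolmogorov width.** On reordered kernel means, a layer of width $o(\sqrt\tau)$ is no better than linear attention, up to a factor tending to one (Theorem 4.2). We derive the sharp rate under singular value decay, and show that the approximation space of [1] is not closed under reordering (Theorem 4.3).
3. **The comparison with RNNs is reversed.** Nonlinear RNNs approximate the last output of finite-rank kernel means in every order with a polylogarithmic state. For the target in item 1, a state of constant dimension suffices (Theorem 6.1).

## 2 Related work

Lower bounds for one attention layer usually restrict some other resource. Sanford et al. [2] and Peng et al. [3] bound the arithmetic precision. From them we take the observation that, with the query fixed, a layer sees the other tokens only through a sum. Kozachinskiy [4] allows infinite precision but bounds the size of the output network. Yu et al. [5] bound its weights and obtain lower bounds on its size. Amsel et al. [6] study the rank of attention without a nonlinear output network. We impose none of these restrictions. Our first target is a continuous version of the counting task of Yehudai et al. [7].

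The closest results with unrestricted networks concern sum pooling. Wagstaff et al. [8] showed that universality requires a latent dimension linear in the number of tokens. Syed et al. [9] proved this for position-dependent encoders. Their bound implies that *some* continuous target requires a value dimension of order $\tau$, but that target is built from a covering of a sphere. Ours is itself one low-rank head, in which each token other than the query has influence $O(1/\tau)$. We therefore need two inputs with the same pooled vector on which almost all tokens move the target in the same direction.

There are parallels in data streams. Turnstile algorithms reduce to linear sketches [10], and they are weaker than insertion-only algorithms for deterministic frequency estimation [11]. Chen et al. [12] study streaming attention through coresets. He and Yu [13] give lower bounds for continuous attention states, together with a recompression scheme that is not continuous. Our recurrent constructions use the classical summaries of [14, 15, 16, 18]. The additional requirement here is that every update be continuous, so that a neural network can approximate it uniformly.

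## 3 Temporal reordering as an approximation problem

**Targets.** Let $X=[0,1]^d$, $\tau\ge4$ and $\boldsymbol x\in X^\tau$. We model positional encodings by letting every function of a token also depend on its position. This is equivalent to the disjoint token domains of [1], where targets are written as

$$
H_t(\boldsymbol x)=F\left(\frac{\sum_s e^{\rho_{t,s}(x(t),x(s))}f_s(x(s))}{\sum_s e^{\rho_{t,s}(x(t),x(s))}}\right).\tag{1}
$$

For a continuous kernel $\rho:X^2\to\mathbb R$, put $g=e^\rho$ and define the *kernel mean*

$$
H^\rho_t(\boldsymbol x)=\frac1{\tau-1}\sum_{s=2}^{\tau}g(x(t),x(s)).\tag{2}
$$

This has the form (1). Give the first token logit $0$ and value $0$, give the others logit $\rho$ and value $1$, and take $F(z)=z/((\tau-1)(1-z))$. The argument of $F$ stays away from $1$, so $F$ can be made smooth on $[0,1]$.

The coupling in this representation has the singular values of $\rho$, up to a common factor. If $\rho$ has rank $r$, one head with query–key dimension $m_h=r$ and value dimension $m_v=1$ computes (2).

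**The Transformer Hypothesis Space.** Let $\mathcal H^{(m)}$ consist of the maps

$$
\hat H_t(\boldsymbol x)=\hat F_t\big(x(t),A_{1,t},\dots,A_{h,t}\big),\qquad
A_{i,t}=\frac{\sum_s e^{\hat\rho_{i,t,s}(x(t),x(s))}\hat f_{i,s}(x(s))}{\sum_s e^{\hat\rho_{i,t,s}(x(t),x(s))}}.
$$

All components are arbitrary continuous functions, $\hat f_{i,s}$ takes values in $\mathbb R^{m_i}$, and $\sum_i(m_i+1)\le m$. We call $m\ge1$ the *width*. This space allows several heads, residual connections and layer normalization. It contains the model of [1] with $m_v=m-1$, for every $m_h$ and every feed-forward size. Define

$$
E_{m,t}(\boldsymbol H)=\inf_{\hat{\boldsymbol H}\in\mathcal H^{(m)}}\ \sup_{\boldsymbol x}|H_t(\boldsymbol x)-\hat H_t(\boldsymbol x)|.
$$

The rate in [1] is stated in $L^1$. No lower bound for unrestricted networks can hold in that norm, since one coordinate can store a quantized sequence outside a set of small measure. We therefore use the uniform norm. All our upper bounds transfer to neural components by universal approximation.

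**Reordered Targets.** As in [1], a permutation $p$ defines $\tilde H_t(\boldsymbol x\circ p)=H_t(\boldsymbol x)$. With $t'=p^{-1}(t)$ and $s_0=p^{-1}(1)$, this gives

$$
\tilde H^\rho_t(\boldsymbol y)=\frac1{\tau-1}\sum_{s\ne s_0}g(y(t'),y(s)).\tag{3}
$$

We call the output $t$ *displaced* if $p(t)\ne t$. The target then queries with $y(t')$, while the model queries with $y(t)$. The proof of Proposition 6.2 in [1] equates a function of one of these two tokens with a function of the other, and this is the step that fails.

## 4 Approximation results

We first exhibit the worst case, and then characterize the error for an arbitrary kernel. The proofs are in Appendix A.

### 4.1 The largest cost of reordering

**Theorem 4.1 (Copying is optimal).** Let $d=1$ and $\rho(u,v)=-\lambda(u-v)^2$. For every $\tau$ there is $\lambda_\tau$ such that, for all $\lambda\ge\lambda_\tau$, all permutations, all displaced outputs $t$ and all $2\le m\le\tau$,

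$$
\frac{\tau-m-4}{2(\tau-1)}\ \le\ E_{m,t}(\tilde{\boldsymbol H}^\rho)\ \le\ \frac{\tau-m+1}{2(\tau-1)}.
$$

In the original order, this target is computed with $m_h=3$ and $m_v=1$. Its values lie in $[0,1]$, so a constant has error $1/2$. After one transposition, no layer of width $o(\tau)$ does asymptotically better than that constant.

### 4.2 Jackson-type and inverse estimates

Write $\operatorname{osc}\psi=\max\psi-\min\psi$. The Kolmogorov width of the rows of $g$, modulo constants, is

$$
W_m(g)=\inf_{\substack{V\subset C(X)\\ \dim V\le m}}\ \sup_{u\in X}\ \inf_{\psi\in V}\ \tfrac12\operatorname{osc}\big(g(u,\cdot)-\psi\big).
$$

**Theorem 4.2 (Reduction to linear attention).** For every continuous $\rho$ and every displaced output $t$,

$$
\Big(1-\frac{15m}{\sqrt\tau}\Big)W_m(e^\rho)\ \le\ E_{m,t}(\tilde{\boldsymbol H}^\rho)\ \le\ W_{m-d-1}(e^\rho).
$$

The upper bound requires $m\ge d+1$, and is obtained with one head with uniform attention.

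Before reordering, it is enough for $\rho$ to be close to low rank. After reordering, $e^\rho$ must be close to low rank. The loss in the lower bound is multiplicative, so the theorem remains informative when the widths are exponentially small.

We now apply this to the singular value condition of [1].

**Theorem 4.3 (Sharp rate after reordering).** Let $\alpha>1$ and let $t$ be displaced.

1. Suppose $\rho(u,v)=\sum_k\sigma_k\phi_k(u)\psi_k(v)$, where $0\le\sigma_k\le\lambda k^{-\alpha}$ and the continuous functions $\phi_k,\psi_k$ are bounded by $1$. Then $E_{m,t}(\tilde{\boldsymbol H}^\rho)\le C_{\alpha,\lambda}m^{1-\alpha}$ for $m\ge2(d+1)$.
2. There is such a kernel $\rho_\alpha$, with singular values proportional to $k^{-\alpha}$ and smooth, uniformly bounded singular functions, for which $E_{m,t}(\tilde{\boldsymbol H}^{\rho_\alpha})\ge c_\alpha m^{1-\alpha}$ whenever $m\le\sqrt\tau/30$.
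3. The target $\tilde{\boldsymbol H}^{\rho_\alpha}$ has no representation (1) with continuous components and Lipschitz $F$, in any value dimension.

In the original order, truncating $\rho$ gives uniform error $O(m_h^{1-\alpha})$ with $m_v=1$. The exponent thus survives reordering, but it must be paid for in the value dimension. Increasing $m_h$ no longer helps.

Part 3 does not depend on our choice of norm. The measure $C_0$ of [1] controls the Lipschitz constant of $F$ (we read it as the larger of its two entries, as their proof requires). For any feed-forward complexity measure that is finite on smooth functions, $\boldsymbol H^{\rho_\alpha}$ belongs to their approximation space. None of its nontrivial reorderings does.

## 5 An explicit example

The threshold $\lambda_\tau$ in Theorem 4.1 comes from a compactness argument. The next example shows that logits of size $O(\tau)$ already force a large width. It measures the fraction of tokens that lie near a line specified by the query.

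**Proposition 5.1.** Let $d=2$ and $\rho(u,v)=-\tau(v_2-u_1v_1-u_2)^2$, a kernel of rank at most six. There is an absolute constant $C$ such that every displaced output satisfies

$$
E_{m,t}(\tilde{\boldsymbol H}^\rho)\ge\frac12-C\Big(\frac m{\sqrt\tau}\Big)^{1/4}.
$$

## 6 Comparison with RNN

We give the RNN the same freedom as the Transformer. Its state $h(s)\in\mathbb R^m$ follows $h(s)=\Phi_s(h(s-1),y(s))$, and its output is $O(h(\tau))$. The maps $\Phi_s$ and $O$ are arbitrary continuous functions. We compare the models at the last output, so that causality plays no role.

**Theorem 6.1 (RNNs in every order).** Let $p$ be any permutation and let $0<\varepsilon<1/2$.

1. Suppose $\rho(u,v)=\langle q(u),k(v)\rangle\le0$, with $q,k:X\to\mathbb R^r$ continuous. Then an RNN with state dimension at most $d+(\varepsilon^{-1}\log_2\tau)^{C_r}$ approximates $\tilde H^\rho_\tau$ uniformly within $\varepsilon$. The exponent depends only on $r$.
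2. For the kernel of Theorem 4.1, state dimension $8\varepsilon^{-3/2}+3$ suffices, for all $\tau$ and all $\lambda>0$.

The condition $\rho\le0$ normalizes the target to $[0,1]$. The logits may be arbitrarily large in magnitude. The proof is in Appendix B. The table gives the width or state dimension for a fixed error $\varepsilon<1/2$ at the last output.

| Target | Transformer, original order | Transformer, $p(\tau)\ne\tau$ | RNN, any order |
|---|---|---|---|
| Theorem 4.1 | $2$ | at least $(1-2\varepsilon)\tau-4$ | $O(\varepsilon^{-3/2})$ |
| Proposition 5.1 | $2$ | at least $c_\varepsilon\sqrt\tau$ | $\operatorname{polylog}\tau$ |

## 7 Conclusion

The low-rank structure identified in [1] helps a single layer only when the query is at the output position. If it is elsewhere, the error on kernel means is governed by linear widths, and a nonlinear RNN can use a far smaller state. This is consistent with the reordering experiments in [1], which use either deep models or linear targets with position-dependent weights.

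Our results concern one layer and count state coordinates rather than parameters. We do not know whether the lower bound of Theorem 4.2 extends from $m=o(\sqrt\tau)$ to $m=o(\tau)$.

## References

[1] H. Jiang, Q. Li. Approximation rate of the Transformer architecture for sequence modeling. NeurIPS 2024; arXiv:2305.18475.

[2] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS 2023.

[3] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the Transformer architecture. COLM 2024.

[4] A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195.

[5] P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on Transformer approximation. arXiv:2510.06662.

[6] N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.

[7] G. Yehudai et al. When can Transformers count to n? arXiv:2407.15160.

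[8] E. Wagstaff et al. Universal approximation of functions on sets. JMLR, 2022.

[9] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[10] Y. Li, H. L. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

[11] S. Ganguly. Lower bounds on frequency estimation of data streams. CSR 2008.

[12] J. Y. Chen et al. Towards tight bounds for streaming attention. arXiv:2606.07205.

[13] J. He, D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381.

[14] J. Misra, D. Gries. Finding repeated elements. Sci. Comput. Program., 1982.

[15] P. Agarwal et al. Mergeable summaries. ACM Trans. Database Syst., 2013.

[16] A. C. Yao, F. F. Yao. A general approach to d-dimensional geometric queries. STOC 1985.

[17] J. Lehec. On the Yao–Yao partition theorem. Arch. Math., 2009.

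[18] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.

[19] T. Banakh, E. Jabłońska, W. Jabłoński. The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbb R^n$. arXiv:1805.01997.

[20] J. Oxley. *Matroid Theory*, 2nd ed., 2011, Section 11.2.

[21] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

[22] R. Starr. Quasi-equilibria in markets with non-convex preferences. Econometrica, 1969.

[23] J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*, 1988.

[24] S. D. Kominers. An improved bound for sumsets of thick compact sets via the Shapley–Folkman theorem. arXiv:2604.04889.

[25] A. Cohen, R. DeVore, C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. Anal. Appl., 2011.

[26] V. Lafforgue. Un renforcement de la propriété (T). Duke Math. J., 2008.

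[27] H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. CCC 2020.

## A Proof of Theorems

Throughout this appendix, $n=\tau-3$ and $t$ is displaced.

### A.1 Reduction to a pooled sum

**Lemma A.1.** Let $\Lambda>2(\tau-1)E_{m,t}(\tilde{\boldsymbol H}^\rho)$. There are $\eta>0$ and continuous maps $\gamma_1,\dots,\gamma_n:X\to\mathbb R^m$, with $\gamma_s(0)=0$, such that for all $u,v_s,v_s'\in X$,

$$
\Big\|\sum_s\big(\gamma_s(v_s)-\gamma_s(v'_s)\big)\Big\|_\infty\le\eta
\quad\Longrightarrow\quad
\sum_s\big(g(u,v_s)-g(u,v'_s)\big)\le\Lambda.\tag{4}
$$

*Proof.* Take a model whose error $\varepsilon$ satisfies $2(\tau-1)\varepsilon<\Lambda$. Put $u$ at position $t'$, and put $v_1,\dots,v_n$ at positions outside $\{t,t',s_0\}$. Set the remaining tokens, including $y(t)$, to zero.

Let $\gamma_s(v_s)$ list the contributions of $v_s$ to the numerators and denominators of all heads, minus their values at $v_s=0$. These do not depend on $u$. The model output depends only on $u$ and $\sum_s\gamma_s(v_s)$.

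If two pooled sums are equal, (3) therefore bounds the sum on the right of (4) by $2(\tau-1)\varepsilon$. Compactness gives $\eta$. ∎

Positional encodings allow the $\gamma_s$ to have entirely different sizes. Both lower bounds deal with this by restricting a few tokens to smaller domains.

### A.2 Proof of Theorem 4.1

We use two known results.

* **Sums of continua** [19, Theorem 4]. Suppose the compact connected sets $K_1,\dots,K_m\subset\mathbb R^m$ contain $0$, and $a_i\in K_i$. Then $\operatorname{vol}(\sum_iK_i)\ge|\det(a_1,\dots,a_m)|$.
* **Rado's theorem** [20]. Let $V_s$ be finitely many subspaces of $\mathbb R^m$. The index sets admitting linearly independent representatives $a_s\in V_s$ are the independent sets of a matroid. Its rank function is $T\mapsto\min_{I\subset T}\big(\dim\sum_{s\in I}V_s+|T\setminus I|\big)$.

**Lemma A.2.** Let $\gamma_1,\dots,\gamma_n:[0,1]\to\mathbb R^m$ be continuous and vanish at $0$. Append auxiliary curves $\gamma_{n+i}(v)=\eta ve_i$ for $i\le m$, where $\eta>0$. After a linear change of coordinates, there are $l_s\in[0,1]$ and a set $S\subset[n+m]$ of size $m$ such that:

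* $l_s=1$ for $s\notin S$;
* $\|\gamma_s(v)\|_2\le1$ for all $s$ and all $v\le l_s$;
* $K=\sum_{s\in S}\gamma_s([0,l_s])$ has volume at least $c$, where $c>0$ depends only on $n$ and $m$.

*Proof.* We use optimal design, as in [21]. Fix $l_s=1$ for $s>n$. For $l\in[0,1]^n$, let $A(l)$ maximize the determinant on

$$
\sum_s\mathcal A_s,\qquad \mathcal A_s=\operatorname{conv}\{\gamma_s(v)\gamma_s(v)^\top:v\le l_s\}.
$$

This compact convex set contains $\eta^2I$ and varies continuously with $l$. Since $\log\det$ is strictly concave, $A(l)$ is unique, positive definite and continuous in $l$. Put

$$
L_s(l)=\max_{v\le l_s}\gamma_s(v)^\top A(l)^{-1}\gamma_s(v).
$$

Write $A=\sum_sA_s$ with $A_s\in\mathcal A_s$. First-order optimality gives $L_s=\operatorname{tr}(A^{-1}A_s)$. For an auxiliary curve, $A_s\preceq A$ has rank at most one, so $L_s\le1$.

Apply Brouwer's theorem to the map $l_s\mapsto l_s+1-L_s(l)$, $s\le n$, clipped to $[0,1]$. At a fixed point $l_s\neq0$, because $l_s=0$ gives $L_s=0$. Hence $L_s\le1$ for all $s$, with equality on $J=\{s:l_s<1\}$. Choose coordinates in which $A=I$. The second assertion follows, and

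$$
A_s\succeq0,\qquad \sum_sA_s=I,\qquad \operatorname{tr}A_s\le1,\qquad \operatorname{tr}A_s=1\ \ (s\in J).\tag{5}
$$

Consider any tuple satisfying (5), and let $V_s$ be the range of $A_s$. Every partial sum of the $A_s$ has eigenvalues in $[0,1]$, so its rank is at least its trace. The matroid rank of a set $T$ is therefore at least $\sum_{s\in T}\operatorname{tr}A_s$. Thus $J$ is independent and extends to an independent set $S$ of size $m$.

Let $\xi_s$ be independent random vectors with $\mathbb E\xi_s\xi_s^\top=A_s$. The quantity $D_S=\mathbb E\det(\xi_s:s\in S)^2$ is a polynomial in the $A_s$. It is positive for the set just found, because the support of $\xi_s$ spans $V_s$ and the determinant is multilinear.

For each $J$, the tuples satisfying (5) form a compact set. Hence $\max_{S\supset J,\,|S|=m}D_S\ge c^2$ for some $c=c(n,m)>0$.

In our case, $\xi_s$ can be chosen to lie on $\gamma_s([0,l_s])$. Some realization then has determinant at least $c$ in absolute value. The bound on sums of continua gives $\operatorname{vol}K\ge c$. ∎

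**Lower bound.** Choose an integer $M$, depending only on $\tau$, such that for every $m\le\tau$,

$$
M\,c(n,m)>(m+1)\operatorname{vol}\{z\in\mathbb R^m:\|z\|_2\le n+m\}.
$$

Put $u_j=j/M$ for $1\le j\le M$, and $\lambda_\tau=4M^2\log\tau$. Then $g(u,v)\le1/\tau$ whenever $|u-v|\ge1/(2M)$.

Apply Lemmas A.1 and A.2, and let $U=[n]\setminus S$. The $M$ sets $K+\sum_{s\in U}\gamma_s(u_j)$ lie in the ball of radius $n+m$. Some point therefore belongs to $m+2$ of them.

Discard the auxiliary tokens and return to the original coordinates. We obtain $m+2$ configurations whose pooled sums differ by at most $\eta$ in the maximum norm. In the configuration with index $j$, every token in $U$ equals $u_j$.

Fix one configuration $\boldsymbol v'$. It has at most $m$ tokens outside $U$, and each is at distance less than $1/(2M)$ from at most one grid point. Among the other $m+1$ indices there is thus a $j$ with $|u_j-v_s'|\ge1/(2M)$ for all $s$. Let $\boldsymbol v$ be the configuration with that index. By (4),

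$$
\Lambda\ge\sum_s\big(g(u_j,v_s)-g(u_j,v_s')\big)\ge(n-m)-\frac n\tau\ge\tau-m-4.
$$

This holds for every $\Lambda>2(\tau-1)E_{m,t}$, which proves the lower bound.

**Upper bound.** Use uniform attention to copy $y(t')$ and $m-2$ tokens outside $\{t',s_0\}$ into separate value coordinates. Compute the corresponding $m-2$ terms of (3) exactly, and replace each remaining term by $1/2$. ∎

### A.3 Proof of Theorem 4.2

**Upper bound.** Let $\psi$ list a basis of a nearly optimal space of dimension at most $m-d-1$. A partition of unity in $u$ gives continuous functions $a$ and $c$ with

$$
|g(u,v)-c(u)-\langle a(u),\psi(v)\rangle|\le W_{m-d-1}(g)+\kappa,\tag{6}
$$

where $\kappa>0$ is arbitrarily small. One uniform head with $m-1$ value coordinates delivers $y(t')$ and $\sum_{s\ne s_0}\psi(y(s))$. Averaging (6) proves the bound.

**Lower bound.** We may assume $\sqrt\tau>15m$. Put $k=\lceil\sqrt\tau\rceil$, and take $\Lambda,\eta,\gamma_s$ from Lemma A.1. Append $4k$ auxiliary tokens, each with domain $[0,1]^m$ and encoder $v\mapsto\eta v/(4k)$. Let $X_s$ denote the domain of token $s$.

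We use the Shapley–Folkman lemma [22]: a point of $\sum_s\operatorname{conv}Y_s\subset\mathbb R^m$ is a sum of points of the sets $\operatorname{conv}Y_s$, all but $m$ of which lie in $Y_s$. Step 2 adapts the duality behind Smolyak's lemma [23]. Residuals of the Shapley–Folkman lemma are absorbed by a different method in [24].

*Step 1: a common scale.* For $l\in[0,1]$, let

$$
D_s(l)=\operatorname{conv}\{\gamma_s(v)-\gamma_s(v'):v,v'\in lX_s\}.
$$

For a compact symmetric convex set $B$, let $l_s(B)$ be the largest $l$ with $D_s(l)\subset B$. The map

$$
B\longmapsto\frac1{4k}\sum_sD_s(l_s(B))
$$

is monotone. It preserves the complete lattice of such sets lying between $\frac\eta{4k}[-1,1]^m$ and $\frac1{4k}\sum_sD_s(1)$. By Tarski's theorem it has a fixed point $B$. Writing $l_s=l_s(B)$ and $D_s=D_s(l_s)$, we have

$$
D_s\subset B,\qquad \sum_sD_s=4kB.\tag{7}
$$

The set $B$ is the unit ball of a norm, and all auxiliary tokens have $l_s=1$. If $l_s<1$, then $D_s$ touches the boundary of $B$.

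An Auerbach basis gives functionals $\xi_1,\dots,\xi_m$ of dual norm one with $\|z\|_B\le\sum_i|\xi_i(z)|$. By (7),

$$
\#\{s:l_s<1\}\le\sum_i\sum_s\max_{D_s}\xi_i=4km.
$$

Hence the set $U$ of original tokens with $l_s=1$ has at least $n-4km>0$ elements. Put $\bar\gamma=|U|^{-1}\sum_{s\in U}\gamma_s$. This map does not depend on $u$.

*Step 2: an approximate collision.* Fix $u$. For a pair $\zeta=(v,v')$ in $Z_s=(l_sX_s)^2$, set

$$
\Delta_s(\zeta)=\gamma_s(v)-\gamma_s(v'),\qquad G_s(\zeta)=g(u,v)-g(u,v'),
$$

with $G_s=0$ for auxiliary tokens. Choose $a\in\mathbb R^m$ to minimize

$$
\Omega=\sum_s\omega_s,\qquad \omega_s=\max_{Z_s}\big(G_s-\langle a,\Delta_s\rangle\big)\ge0.
$$

The auxiliary tokens contribute $\eta\|a\|_1$, so the minimum exists. For $s\in U$ we have $\omega_s=\operatorname{osc}(g(u,\cdot)-\langle a,\gamma_s\rangle)$. Therefore

$$
\Omega\ge|U|\operatorname{osc}\big(g(u,\cdot)-\langle a,\bar\gamma\rangle\big),
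\qquad\text{and so}\qquad
\sup_u\Omega\ge2|U|\,W_m(g).\tag{8}
$$

Optimality of $a$ says that

$$
0\in\sum_s\operatorname{conv}\{\Delta_s(\zeta):\zeta\text{ attains }\omega_s\}.
$$

By the Shapley–Folkman lemma and (7), there are maximizers $\zeta_s$ with $e:=\sum_s\Delta_s(\zeta_s)\in2mB$.

*Step 3: an exact collision.* Freeze the $k$ tokens with the largest $\omega_s$, and let $T$ be the set of the others. Then

$$
\omega_s\le\Omega/k\ \ (s\in T),\qquad
\sum_{s\in T}D_s\supset3kB,\qquad
e_T:=\sum_{s\in T}\Delta_s(\zeta_s)\in(k+2m)B.
$$

Choose finite sets $Y_s\subset Z_s$ containing $\zeta_s$, so dense that $P=\sum_{s\in T}\operatorname{conv}\Delta_s(Y_s)$ contains $(3k-1)B$. For $z\in P$, consider the following linear program over probability vectors $\theta_s$ on $Y_s$:

$$
\text{minimize }\sum_{s\in T}\omega_s\big(1-\theta_s(\zeta_s)\big)
\quad\text{subject to}\quad
\sum_{s\in T}\sum_{\zeta\in Y_s}\theta_s(\zeta)\Delta_s(\zeta)=z.
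$$

Let $Q=e_T-e+2mB$ and $\delta=4m/k<1$. Every $z\in Q$ can be written as $(1-\delta)e_T+\delta z'$ with $z'\in(2k+2m)B\subset P$. The program is thus feasible on $Q$, with value at most $\delta\Omega$.

The edges of the feasible polytopes have only finitely many directions as $z$ varies. Perturb the objective slightly so that it is orthogonal to none of them. The minimizer $\theta(z)$ is then unique, and it has three properties.

* Its original cost is at most $\delta\Omega+\kappa$ on $Q$, with $\kappa>0$ as small as we like.
* It is a vertex, so it has at most $|T|+m$ nonzero entries. Hence all but $m$ of the $\theta_s(z)$ are point masses.
* It is continuous in $z$. Indeed, by complementary slackness, a feasible vector is optimal whenever its support lies in the support of a minimizer for some right-hand side. So $P$ is covered by finitely many polytopes on each of which $\theta$ is affine.

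Let $\zeta'_s(z)$ be the mean of $\theta_s(z)$, which lies in the convex set $Z_s$. By the second property and (7),

$$
R(z)=\sum_{s\in T}\Delta_s(\zeta_s'(z))-z\in2mB.
$$

The continuous map $z\mapsto e_T-e-R(z)$ sends $Q$ into itself, so it has a fixed point. Use the pairs $\zeta_s'$ at that point, and put $\zeta_s'=\zeta_s$ for the frozen tokens. Then

$$
\sum_s\Delta_s(\zeta_s')=0,\qquad
\sum_{s:\,\zeta_s'\ne\zeta_s}\omega_s\le\delta\Omega+\kappa+\frac{m\Omega}k=\frac{5m}k\Omega+\kappa.
$$

*Step 4: conclusion.* Exchanging $v$ and $v'$ shows that $G_s-\langle a,\Delta_s\rangle\ge-\omega_s$ on $Z_s$. Consequently

$$
\sum_sG_s(\zeta_s')=\sum_s\big(G_s-\langle a,\Delta_s\rangle\big)(\zeta_s')\ge\Big(1-\frac{10m}k\Big)\Omega-2\kappa.
$$

Discarding the auxiliary tokens changes the pooled difference by at most $\eta$ in the maximum norm. So (4) bounds the left side by $\Lambda$. Let $\kappa\to0$, use (8), and let $\Lambda$ decrease to $2(\tau-1)E_{m,t}$. This gives

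$$
E_{m,t}\ge\Big(1-\frac{10m}k\Big)\Big(1-\frac{4km+2}{\tau-1}\Big)W_m(g).
$$

Since $\sqrt\tau>15m$, we have $(4km+2)/(\tau-1)\le5m/\sqrt\tau$. The theorem follows. ∎

### A.4 Proof of Theorem 4.3

**Part 1.** By Theorem 4.2, it suffices to show that $W_m(g)\le Cm^{1-\alpha}$. We combine the summability of Taylor coefficients, as in [25], with Maurey's sampling method. Constants depend on $\alpha$ and $\lambda$.

Put $z_k=\phi_k(u)\psi_k(v)\in[-1,1]$. Each monomial $z^\nu$ is a kernel of rank at most one. Let $Q_{-1}=1$ and $Q_j=\exp(\sum_{k\le2^j}\sigma_kz_k)$. Then $|g-Q_J|\le C2^{J(1-\alpha)}$.

Fix $N=2^j$ and write $Q_j-Q_{j-1}=\sum_\nu c_\nu z^\nu$. Here $c_\nu=\sigma^\nu/\nu!$, and each $\nu\in\mathbb Z_{\ge0}^N$ in the sum involves an index in $(N/2,N]$. Choose $b\in(1,\alpha)$ with $b\ge\alpha-1/6$. Since $\sum_k\sigma_k^{1/b}<\infty$,

$$
\sum_\nu c_\nu^{1/b}\le\Big(\sum_{N/2<k\le N}\sigma_k^{1/b}\Big)\prod_k\sum_{i\ge0}\Big(\frac{\sigma_k^i}{i!}\Big)^{1/b}\le CN^{1-\alpha/b}.
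$$

For $L\ge1$, keep the $M=\lceil NL\rceil$ largest coefficients. The remaining ones have total mass

$$
S\le M^{1-b}\Big(\sum_\nu c_\nu^{1/b}\Big)^b\le CN^{1-\alpha}L^{1-b}.
$$

If $S>0$, replace the remaining sum by $\frac SM\sum_{i\le M}z^{\nu_i}$, where the $\nu_i$ are drawn independently with probabilities $c_\nu/S$. When no coordinate of $z$ vanishes,

$$
z^\nu=(\operatorname{sgn}z)^\nu\int_0^1\mathbf 1\big\{\langle\nu,\log|z|\rangle>\log x\big\}\,dx.
$$

By Sauer's lemma for halfspaces, these signed indicators realize at most $2^N(eM/N)^{N+1}$ patterns on the sample. Symmetrization and the maximal inequality for Rademacher sums then bound the expected uniform error on $[-1,1]^N$ by

$$
CS\sqrt{\frac{N\log(eM/N)}M}\le CSL^{-1/3}\le CN^{1-\alpha}L^{-(\alpha-5/6)}.
$$

Some choice of at most $2M$ monomials attains this error.

Now take $L=2^{\theta(J-j)}$ at level $j$, where $\frac{\alpha-1}{\alpha-5/6}<\theta<1$. Summing over $j\le J$ gives $O(2^J)$ monomials and error $O(2^{J(1-\alpha)})$, as required.

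**Part 2.** We use only the first coordinate of each token. Choose a smooth $\phi:\mathbb R\to[-1,1]$ with $\phi(u+\frac12)=-\phi(u)$, equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\frac38]$. Put

$$
\phi_k(u)=\phi(8^{k-1}u),\qquad \rho_\alpha(u,v)=\sum_kk^{-\alpha}\phi_k(u)\phi_k(v).
$$

The function $\phi$ has only odd frequencies, so the $\phi_k$ are orthogonal, and they have equal norms. This gives the stated singular system. Using the octal digits $0,2,4$, we can realize any sequence in $\{1,0,-1\}$ as $(\phi_k(u))_k$.

For $x\in\{\pm1\}^N$, choose $u_x$ realizing $x$ on the indices $N<k\le2N$ and zero elsewhere. By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ words $x$ at mutual Hamming distance at least $N/4$.

Measure rows in the seminorm $\frac12\operatorname{osc}$, and put $\delta=N^{1-\alpha}$. Since $|\rho_\alpha(u_x,\cdot)|\le\delta\le1$, each row $g(u_x,\cdot)$ has seminorm at most $2\delta$. Evaluating at $v=u_x$ and $v=u_{-x}$ shows that the rows of distinct codewords are $c\delta$-separated, with $c=e^{-1}2^{-1-\alpha}$.

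Suppose $W_m(g)<c\delta/4$. Then a normed space of dimension at most $m$ contains $e^{N/8}$ points that are $c\delta/2$-separated and lie in a ball of radius $3\delta$. Comparing volumes gives $e^{N/8}\le(1+12/c)^m$. This is false when $N$ is a sufficiently large multiple of $m$. Thus $W_m(g)\ge c'm^{1-\alpha}$, and Theorem 4.2 applies.

**Part 3.** Suppose such a representation exists, with value dimension $n'$. Set the tokens as in Lemma A.1, with all $v_s$ equal to $v$. The target is then $\frac n{\tau-1}g(u,v)$ plus a function of $u$ alone.

In (1), the token $u$ enters only through its contribution to the numerator and denominator. This is a bounded vector in $\mathbb R^{n'+1}$. The denominator is bounded away from zero, so the output is Lipschitz in this vector, uniformly in $v$.

Hence a $c\delta$-separated family of rows has $O(\delta^{-n'-1})$ members. This is polynomial in $N$, which contradicts the family of $e^{N/8}$ rows from Part 2. ∎

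### A.5 Proof of Proposition 5.1

The estimate below is a planar form of Lafforgue's Hölder estimate for averaging operators [26]. See [27] for a related discrepancy bound.

Let $W_m(g)<\varepsilon\le1$. As in (6), there is a continuous kernel $A$ of rank at most $m+1$ with $|g-A|\le\varepsilon$. John's theorem, applied to its row space, gives

$$
A(u,v)=\langle a(u),b(v)\rangle,\qquad |a(u)|\le2\sqrt{m+1},\qquad |b(v)|\le1.
$$

For $0\le\delta\le1/3$, consider the average

$$
I_\delta(A)=9\int_{[0,1/3]^2}\int_0^1A\big(u,(v_1,\ u_1v_1+u_2+\delta)\big)\,dv_1\,du.
$$

Note that $I_\delta(g)=e^{-\tau\delta^2}$. Set $a$ to zero outside $[0,1/3]^2$ and $b$ to zero outside $[0,1]^2$. Taking unitary Fourier transforms in the second coordinates gives

$$
I_\delta(A)-I_0(A)=9\int(e^{i\xi\delta}-1)\iint e^{i\xi u_1v_1}\,\overline{\hat a(u_1,\xi)}\cdot\hat b(v_1,\xi)\,du_1\,dv_1\,d\xi.
$$

The operator with kernel $e^{i\xi u_1v_1}$ has norm $\sqrt{2\pi/|\xi|}$ on $L^2(\mathbb R)$. Also, $|e^{i\xi\delta}-1|\le\sqrt{2|\xi|\delta}$. By Cauchy–Schwarz and Plancherel,

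$$
|I_\delta(A)-I_0(A)|\le18\sqrt{\pi\delta}\,\|a\|_{L^2}\|b\|_{L^2}\le12\sqrt{\pi\delta(m+1)}.
$$

Therefore $2W_m(g)\ge1-e^{-\tau\delta^2}-12\sqrt{\pi\delta(m+1)}$.

We may assume $x=m/\sqrt\tau<1/15$. Then $\delta=(m\sqrt\tau)^{-1/2}$ is at most $1/3$, and it gives

$$
2W_m(g)\ge1-e^{-1/x}-12\sqrt{2\pi}\,x^{1/4}.
$$

Theorem 4.2 completes the proof. ∎

## B Proofs for Section 6

### B.1 A continuous partition

The partition below is due to Yao and Yao [16]. Lehec [17] studied the uniqueness and continuity of its center. We need the whole partition to be continuous, so we include a proof.

Let $\mathcal M$ be the set of probability measures on $\mathbb R^r$ whose density is positive on an open convex set and zero elsewhere. Equip it with the total variation metric.

**Lemma B.1.** Every $\mu\in\mathcal M$ is the average of $2^r$ measures in $\mathcal M$ that depend continuously on $\mu$. For every affine function $\ell$, at least one of them gives mass $0$ or $1$ to $\{\ell>0\}$.

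*Proof.* We build a binary tree of cells, starting from $P_\varnothing=\mathbb R^r$. A node $b$ of depth $|b|$ carries an affine function $\ell_b$, equal to $z_{|b|+1}$ minus a function of the earlier coordinates. Its children are $P_b\cap\{\pm\ell_b>0\}$.

Suppose the tree has depth $k$, its leaves have equal mass, and its coefficients are continuous in $\mu$. For $c\in\mathbb R^{2^k}$, put

$$
\Psi_c=c_*+\sum_{|b|<k}c_b\ell_b\mathbf 1_{P_b}.
$$

Regard $*$ as a node of depth $-1$ above the root, with $\ell_*=1$. On each leaf, $\Psi_c$ is affine in $z_1,\dots,z_k$.

From any node with a nonzero coefficient, we can descend to a leaf on which its term has a strict sign and all later terms weakly share that sign. Starting from such a node of least depth shows that

$$
c\ne0\quad\Longrightarrow\quad\Psi_c\text{ has a strict constant sign on some leaf.}\tag{9}
$$

For $k<r$, define a map from $\mathbb R^{2^k}$ to itself by

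$$
T(c)=\Big(\mu\big(z_{k+1}>\Psi_c\mid P_b\big)-\tfrac12\Big)_{|b|=k}.
$$

Hyperplanes have measure zero, so $T$ is jointly continuous in $c$ and $\mu$. We show that it has exactly one zero.

*Uniqueness.* If $c\neq c'$ are zeros, (9) lets us assume that $\Psi_c>\Psi_{c'}$ on some leaf. The part of this leaf where the density is positive is open and convex. The hyperplane $z_{k+1}=\Psi_c$ bisects this part, and hence meets it. So the region $\Psi_{c'}<z_{k+1}<\Psi_c$ has positive mass in the leaf, and the two hyperplanes cannot both bisect it.

*Existence.* Choose $M\ge1$ so that, on each leaf, the following event has conditional probability greater than $1/2$:

$$
|z_{k+1}|<M,\qquad 1/M<|\ell_b|<M\ \text{ for all ancestors }b\ne*\text{ of the leaf.}
$$

Put $A=(r+2)M^2$, and consider the box $|c_b|\le A^{|b|+2}$. At a boundary point $c$, choose a node $b$ where equality holds, and descend from it as above.

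On the event in the resulting leaf, the term of $b$ has magnitude at least $(r+2)MA^{|b|+1}$. The earlier terms and $z_{k+1}$ together have magnitude at most $(r+1)MA^{|b|+1}$. The later terms share the sign of the term of $b$.

Hence this leaf's coordinates of $T(c)$ and $T(-c)$ have strictly opposite signs. The vectors $T(c)$ and $T(-c)$ are thus nonzero and never point in the same direction on the boundary. Borsuk's theorem gives a zero in the box.

The same box works for all nearby measures. The unique zero is therefore locally bounded with closed graph, and hence continuous in $\mu$.

On each leaf, let the new function $\ell_b$ be $z_{k+1}-\Psi_c$. This completes the induction. It also gives

$$
z_{k+1}=\Psi_c+\sum_{|b|=k}\ell_b\mathbf 1_{P_b}
$$

on the leaves. At depth $r$, every affine function therefore agrees on the leaves with some $\Psi_c$. By (9), the conditional measures on the leaves have the required property. ∎

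### B.2 Proof of Theorem 6.1

In both parts, the RNN stores the query $u=y(p^{-1}(\tau))$ when it arrives. It also maintains a summary of all tokens outside position $s_0$.

**Part 1.** Define

$$
\chi_u(z)=\min\{1,e^{\langle q(u),z\rangle}\}=\int_0^1\mathbf 1\{\langle q(u),z\rangle>\log x\}\,dx.
$$

These functions are uniformly Lipschitz, and $\chi_u(k(v))=g(u,v)$. Put $N=2^{rj}$ and $\kappa=(1-2^{-r})^j$, with $j$ to be chosen.

We compress $2N$ points of $\mathbb R^r$ to $N$ points in three steps.

1. Convolve their empirical measure with a fixed Gaussian, narrow enough to change the mean of each $\chi_u$ by at most $\kappa$.
2. Apply Lemma B.1 recursively $j$ times.
3. Return the barycenters of the $N$ resulting measures.

This map is continuous, because the pieces are continuous in total variation and have locally bounded second moments.

A given halfspace has mass strictly between $0$ and $1$ in at most $(2^r-1)^j=\kappa N$ pieces. Every other piece lies on the same side as its barycenter. By the integral formula, a compression changes the mean of each $\chi_u$ by at most $2\kappa$ in total.

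Now use the merging scheme of [18]. Collect the incoming keys in blocks of $N$ points of weight one. Whenever two blocks have the same weight, compress them into one block and double the weight. The schedule depends only on the time step, so each update is continuous.

The output is the weighted mean of $\chi_u$ over the stored points. There are at most $\log_2\tau$ levels of compression, and the total weight compressed at each level is at most $\tau-1$. The error is thus at most $2\kappa\log_2\tau$. The state dimension is at most $d+rN(\log_2\tau+2)$. Taking $j=\lceil2^r\log(2\varepsilon^{-1}\log_2\tau)\rceil$ proves the claim.

**Part 2.** We use the Misra–Gries summary [14] in the weighted form of [15]. Cover $[0,1]$ by a finite grid $(z_i)$ of spacing $\sqrt{\varepsilon/\lambda}$. Let $b(v)$ be the probability vector of linear interpolation weights. Since $|\partial_v^2g|\le2\lambda$ and $g(u,\cdot)$ is a Gaussian,

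$$
\Big|g(u,v)-\sum_ib_i(v)g(u,z_i)\Big|\le\frac\varepsilon4,\qquad
\sum_ig(u,z_i)\le1+\sqrt{\pi/\varepsilon}\le\frac3{\sqrt\varepsilon}.
$$

Put $K=\lceil4\varepsilon^{-3/2}\rceil$. Maintain a nonnegative vector $c$ with at most $K$ nonzero entries, starting from zero. On reading $v$, let $\beta$ be the $(K+1)$-st largest entry of $c+b(v)$, or zero if there is no such entry. Update

$$
c_i\leftarrow\max\{c_i+b_i(v)-\beta,\,0\}.
$$

This update is continuous and preserves sparsity. It removes at most $\beta$ from each coordinate, and at least $(K+1)\beta$ in total. Each final $c_i$ therefore underestimates $\sum_{s\ne s_0}b_i(y(s))$ by at most $(\tau-1)/K$.

The output $\frac1{\tau-1}\sum_ic_i\,g(u,z_i)$ thus has error at most

$$
\frac\varepsilon4+\frac3{K\sqrt\varepsilon}\le\varepsilon.
$$

Finally, store only the $2K$ moments $\sum_ic_iz_i^l$ for $0\le l<2K$. By the Vandermonde determinant, they determine every vector with at most $K$ nonzero entries. The nonnegative such vectors of mass at most $\tau$ form a compact set, so the inverse of the moment map is continuous on its image.

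Tietze's theorem extends the induced update and output maps to the whole state space. Including the query, the state has dimension $2K+1\le8\varepsilon^{-3/2}+3$. ∎
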